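# The optimal approximation factor for projected fixed-point equations in the linear regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle inequality for a linear fixed-point equation bounds the risk by an approximation factor times the best error in a given subspace, plus a statistical error. Mou, Pananjady and Wainwright found the optimal factor when the ambient dimension $D$ far exceeds the square of the sample size $n$. They asked whether the transition to factor one is sharp, and what happens when $D$ is linear in $n$. We answer both questions for estimators whose statistical error is of order $1/n$, when the noise variance is bounded in every direction. Their factor is exactly optimal as soon as $D/n\to\infty$. When $D/n$ converges, we determine the optimal factor up to a universal constant. For $\gamma$-contractions with noise level $\sigma$ and $n\ge\sigma^2D$, its worst-case order is $1+\sigma\sqrt{D/n}/(1-\gamma)$, and any further reduction has an exponential cost in statistical error. Factor one is compatible with the rate $1/n$ above the threshold $n=\sigma^2D/(1-\gamma)^2$, and forces a polynomially slower rate below it.

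## 1 Introduction

Consider the equation
$$v=Lv+b,\qquad L\in\mathbb R^{D\times D},\quad \|L\|\le\gamma<1,$$
with solution $v^*$. Galerkin and temporal difference methods approximate $v^*$ in a subspace $\mathbb S$ of dimension $d\ll D$ by solving the projected equation $v=\Pi_{\mathbb S}(Lv+b)$. Given $n$ unbiased observations of $(L,b)$, such methods satisfy oracle inequalities
$$\mathbb E\|\hat v_n-v^*\|^2\le a\,\mathcal A+\varepsilon_n,\qquad \mathcal A:=\inf_{v\in\mathbb S}\|v-v^*\|^2. \tag{1}$$
We call $a$ the approximation factor and $\varepsilon_n$ the statistical error.

Mou, Pananjady and Wainwright [MPW] obtained (1) with $\varepsilon_n=O(d/n)$ and with $a$ arbitrarily close to
$$\alpha(M,\gamma):=1+\lambda_{\max}\big((I-M)^{-1}(\gamma^2I-MM^\top)(I-M)^{-\top}\big), \tag{2}$$
where $M$ is the compression of $L$ to $\mathbb S$. They proved that this factor is optimal when $D\gg n^2$, and optimal up to a $q$-dependent constant when $D\gtrsim n^{1+1/q}$. They also noted that factor one can be approached when $n\gg D$. The sharpness of the transition, and the factor in the linear regime, were left open [MPW, Section 3.2.4].

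Their lower bounds rest on the birthday paradox: too few observations share a coordinate. This argument is unavailable when there are many observations per coordinate. We show that a large approximation factor is unavoidable even then.

### 1.1 Contributions and organization

Let $\sigma_L$ be the noise level of the observations of $L$, and suppose that $\sigma_L^2D/n\to\tau$. Our results are governed by the exponent
$$\beta:=\frac{\log(1/\gamma)}{\log(1+\sqrt\tau/\gamma)}. \tag{3}$$

- Theorem 1 shows that multiplying the statistical error by $K$ suffices to attain the factor $\min\{\alpha(M,\gamma),(1-K^{-\beta})^{-1}\}$.
- Theorem 2, our main result, matches this up to a universal constant. It covers all $K\ge2$ for the worst-case $M$, and every $M$ once also $K\ge d/(1-\gamma)$. It further shows that the optimal factor tends to $\alpha(M,\gamma)$ as $\tau\to\infty$, for every $M$ and $K\ge2$.
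- Theorem 3 treats factor one. The best statistical error is $O(1/n)$ when $\beta>1$. When $\beta<1$ it is $n^{-\Theta(\beta)}$, and polynomially larger than $1/n$.

Section 2 sets up the problem. Sections 3 and 4 state the results, and Section 5 proves them.

### 1.2 Related work

**Approximation factors.** The worst-case factor $1/(1-\gamma^2)$, and its improvement by multi-step equations, go back to Tsitsiklis and Van Roy [TVR]. Yu and Bertsekas [YB] gave instance-dependent upper bounds. Amortila, Jiang and Szepesvári [AJS] found optimal off-policy factors, up to constants, in the limit of infinite data. Duan and Wainwright [DW] analyzed multi-step methods when a trajectory is observed.

**Functionals in high dimensions.** Kong and Valiant [KV] used U-statistics for matrix products to estimate regression functionals from $o(D)$ samples. Our estimator uses their device. Their bound at degree $k$ carries a factor $k^{O(k)}$, which we remove in our model. The efficiency theory of Koltchinskii and Zhilova [KZ] concerns noise of vanishing norm, which here means $\tau=0$. Theorem 2(b) reflects the $D/n^2$ term familiar from quadratic functionals [BR].

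The closest work to Theorem 3 is that of Lu [Lu], who found the exact minimax exponent for one regression coefficient when $D/n$ is a constant larger than one. That problem is self-adjoint, and its exponent scales as the inverse square root of the condition number. For general contractions we find scaling with $1-\gamma$, and a slowdown that begins while $n$ is still much larger than $D$. Our exponent is determined only up to a constant factor. The trade-off with the approximation factor is not the subject of [Lu].

**Proof techniques.** Chain-shaped hard instances are classical in the oracle complexity of linear equations [N]. We attach a random chain to an extension of the instance in [MPW]. We analyze its posterior using the Gaussian log-Sobolev and transport inequalities [G, T], together with the decay of inverses of banded matrices [DMS].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $d_{\rm TV}$ for total variation distance. The symbols $c,C$ denote positive universal constants. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the fixed parameters, but not on the instance. The notation $\tilde O$ also hides powers of $\log n$.

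## 2 Background

### 2.1 Problem formulation

We take $\mathbb S$ to be the span of the first $d$ coordinates, and let $\Phi$ extract these coordinates. Thus $M=\Phi L\Phi^\top$. An estimator is *proper* if it takes values in $\mathbb S$, in which case
$$\|\hat v_n-v^*\|^2=\mathcal A+\|\Phi\hat v_n-\Phi v^*\|^2. \tag{4}$$
We use two facts from [MPW]. The solution $\bar v$ of the projected equation satisfies $\|\bar v-v^*\|^2\le\alpha(M,\gamma)\mathcal A$. Moreover, $\alpha(M,\gamma)\le1/(1-\gamma^2)$, with equality at $M=\gamma^2I_d$.

The observations $(L_i,b_i)_{i=1}^n$ are i.i.d. with mean $(L,b)$.

**Assumption 1.** For all $X\in\mathbb R^{D\times D}$ and $u\in\mathbb R^D$,
$$\mathbb E\big(\langle X,L_1-L\rangle+\langle u,b_1-b\rangle\big)^2\le\sigma_L^2\|X\|_F^2+\sigma_b^2\|u\|^2.$$

This implies the coordinatewise Assumption 1(S) of [MPW]. Our lower bounds therefore hold in their model, while our upper bounds use the stronger condition.

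We fix $d$, $\gamma\in(0,1)$ and $\sigma_L,\sigma_b>0$, and let $n\to\infty$ with $\sigma_L^2D/n\to\tau\in(0,\infty)$. Our unit of statistical error is
$$\mathcal E_n:=\frac{d\,(\sigma_b^2+\sigma_L^2\|v^*\|^2)}{(1-\gamma)^2\,n}.$$
The leading statistical term in [MPW, Theorem 1] is at most $C\mathcal E_n+O(\mathcal A/n)$.

**The optimal factor.** For $\|M\|\le\gamma$, let $\alpha^\star(M,K)$ be the infimum of those $a\ge1$ for which some sequence of proper estimators satisfies
$$\mathbb E\|\hat v_n-v^*\|^2\le a\,\mathcal A+K\mathcal E_n. \tag{5}$$
For all large $n$, this must hold simultaneously over all instances satisfying $\|L\|\le\gamma$, $\Phi L\Phi^\top=M$ and Assumption 1.

### 2.2 Examples

**White noise.** The entries of $L_i-L$ and $b_i-b$ are independent centered Gaussians with variances $\sigma_L^2$ and $\sigma_b^2$. All our lower bounds use this model.

**Policy evaluation.** Suppose that $L=\gamma P$, where the transition matrix $P$ has uniform stationary law and entries at most $\kappa/D$. A transition $(s,s^+)$ with reward $|R|\le1$ gives $L_i=\gamma De_se_{s^+}^\top$ and $b_i=\sqrt D R\,e_s$ in orthonormal coordinates. Assumption 1 holds with $\sigma_L^2=2\gamma^2\kappa$ and $\sigma_b^2=2$.

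## 3 Main results

### 3.1 Upper bounds

Write $T(v)=Lv+b$ and $T_i(v)=L_iv+b_i$. For a set $I$ of indices, let $\hat T_I^k$ be the average of $T_{i_1}\circ\cdots\circ T_{i_k}$ over all ordered $k$-tuples of distinct elements of $I$. This is an unbiased estimate of the iterate $T^k$.

Split the sample into sets $I_1,I_2$ of size $\lceil n/\log n\rceil$ and a remainder $I_3$. Define $\hat M_l,\hat h_l$ by $\Phi\hat T_{I_l}^k(\Phi^\top x)=\hat M_lx+\hat h_l$. Let $\tilde M_l$ be the Frobenius projection of $\hat M_l$ onto the matrices of operator norm at most $\gamma^k$. Set
$$\tilde x=(I-\tilde M_1)^{-1}\hat h_1,\qquad \hat v_n=\Phi^\top\big[\tilde x+(I-\tilde M_2)^{-1}(\hat M_3\tilde x+\hat h_3-\tilde x)\big]. \tag{6}$$

**Theorem 1.** *Fix $k\ge1$. Let $a_1=\alpha(M,\gamma)$, and $a_k=1/(1-\gamma^{2k})$ for $k\ge2$. Under Assumption 1, the estimator (6) satisfies*
$$\mathbb E\|\hat v_n-v^*\|^2\le(1+o(1))\Big\{a_k\mathcal A+(1+\sqrt\tau/\gamma)^{2(k-1)}\mathcal E_n\Big\}. \tag{7}$$
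*Consequently, for every $K>1$,*
$$\alpha^\star(M,K)\le\min\Big\{\alpha(M,\gamma),\frac1{1-K^{-\beta}}\Big\}.$$

The proof is in Section 5.1. In (7), the statistical error grows exponentially in $k$, while the factor falls only as $1/(k(1-\gamma))$ for $k\lesssim1/(1-\gamma)$. We next show that this exchange cannot be avoided.

### 3.2 Lower bounds

**Theorem 2.** *Let $\|M\|\le\gamma$ and $K\ge2$. The following bounds hold even if (5) is required only for white noise.*

*(a) If $M=\gamma^2I_d$, or if $K\ge d/(1-\gamma)$, then*
$$\alpha^\star(M,K)\ge c\,\min\Big\{\alpha(M,\gamma),\frac1{1-K^{-\beta}}\Big\}.$$

*(b) In all cases,*
$$\alpha^\star(M,K)\ge\Big(1-4\Big(\frac{Kd}{(1-\gamma)\tau}\Big)^{1/3}\Big)\,\alpha(M,\gamma).$$

The proof is in Section 5.2. It also gives part (a) for improper estimators whenever $\alpha(M,\gamma)\ge2$ and $\beta\log K\le1/40$.

The hard instances connect $b$ to $\mathbb S$ through a chain of $k$ random directions. Each link is weaker than the noise, so information about the far end decays geometrically. The operator is close to the identity along the chain when the noise is small, so the effect of the far end on $v^*$ decays much more slowly.

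### 3.3 Combining the bounds

For $\gamma\ge1/2$ we have $\beta\asymp(1-\gamma)/\log(1+\sqrt\tau)$. The two theorems then give the following.

**Corollary 1.** *For $\gamma\ge1/2$, $K\ge2$ and every $\tau>0$, up to universal constants,*
$$\sup_{\|M\|\le\gamma}\alpha^\star(M,K)\asymp1+\frac1{1-\gamma}\min\Big\{1,\frac{\log(1+\sqrt\tau)}{\log K}\Big\}.$$

At $K=2$ there are three ranges.

| Sample size | $n\le\sigma_L^2D$ | $\sigma_L^2D\le n\le\frac{\sigma_L^2D}{(1-\gamma)^2}$ | $n\ge\frac{\sigma_L^2D}{(1-\gamma)^2}$ |
|---|---|---|---|
| Order of the optimal factor | $\frac1{1-\gamma}$ | $\frac{\sigma_L\sqrt{D/n}}{1-\gamma}$ | $1$ |

In the middle range, dividing the factor by a large number $r$ requires $K=e^{\Theta(r)}$, until the factor reaches a constant.

The theorems also settle the limits on either side of the linear regime. Padding an instance with zero coordinates shows that the problem only becomes harder as $D$ grows, and the case $k=1$ of Theorem 1 does not depend on $D$. Hence, for every $M$ and $K\ge2$, the optimal factor in (5) equals $\alpha(M,\gamma)$ if $D/n\to\infty$, and equals $1$ if $D/n\to0$. In this sense the transition is sharp.

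## 4 Consequences for sharp oracle inequalities

An oracle inequality is called sharp if $a=1$. Its best statistical error is
$$\mathfrak R_n:=\inf_{\hat v_n\text{ proper}}\ \sup\ \big\{\mathbb E\|\hat v_n-v^*\|^2-\mathcal A\big\},$$
where the supremum is over instances satisfying $\|L\|\le\gamma$, $\|v^*\|\le1$ and Assumption 1. Note that $\beta>1$ exactly when $\sqrt\tau<1-\gamma$.

**Theorem 3.** *(a) If $\sqrt\tau<1-\gamma$, then*
$$\mathfrak R_n\le(1+o(1))\frac{d(\sigma_b^2+4\sigma_L^2)}{(1-\gamma-\sqrt\tau)^2\,n}.$$

*(b) If $\sqrt\tau>1-\gamma$, there is $\beta'<1$ with $\beta'\le12\beta$ such that*
$$n^{-\beta'-o(1)}\le\mathfrak R_n\le n^{-\beta+o(1)}.$$
*When also $\sqrt\tau\ge16\gamma$, one can take $\beta'\le\log(1/\gamma)/\log(\sqrt\tau/(4\gamma))$.*

The proof is in Section 5.3. The last bound shows that $\beta'/\beta\to1$ as $\tau\to\infty$.

Thus, if the statistical error is only required to vanish, factor one is attainable throughout the linear regime. The convergence can be very slow: at $\tau=1$ and $\gamma\ge1/2$, the optimal rate is $n^{-\Theta(1-\gamma)}$.

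## 5 Proofs

### 5.1 Proof of Theorem 1

We use the following variance bound.

**Lemma 1.** *Let $|I|=N>k$ and $2k<\sqrt D$. For any $u\in\mathbb R^D$ and any unit vector $\phi$,*
$$\mathbb E\langle\phi,\hat T_I^k(u)-T^k(u)\rangle^2\le\frac{(1-k/N)^{-k}}{1-2k/\sqrt D}\cdot\frac{\varsigma_u^2}{N}\Big(\sum_{\ell=0}^{k-1}\big(\gamma+\sigma_L\sqrt{D/N}\big)^\ell\Big)^2,$$
*where $\varsigma_u^2=\sigma_b^2+\sigma_L^2(\|v^*\|+\|u-v^*\|)^2$.*

Write $\Phi T^k(\Phi^\top x)=\bar Mx+\bar h$. Let $\bar x$ be the fixed point of this map, and put $\bar v=\Phi^\top\bar x$. By (4),
$$\|\bar v-v^*\|^2=\mathcal A+\|\Phi L^k(\bar v-v^*)\|^2.$$
Hence $\|\bar v-v^*\|^2\le a_k\mathcal A$, where for $k=1$ we use the bound recalled in Section 2.1. In particular, $\|\bar x\|=O(\|v^*\|)$.

Set $\xi=\Phi(\hat T_{I_3}^k(\bar v)-T^k(\bar v))$. Rearranging (6) gives
$$\Phi\hat v_n-\bar x=(I-\tilde M_2)^{-1}\xi+(I-\tilde M_2)^{-1}(\hat M_3-\tilde M_2)(\tilde x-\bar x). \tag{8}$$

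Lemma 1, applied to the observations $(L_i,0)$, gives $\mathbb E\|\hat M_l-\bar M\|_F^2=\tilde O(1/n)$. The projections $\tilde M_l$ obey the same bound. Since
$$\tilde x-\bar x=(I-\tilde M_1)^{-1}\big((\tilde M_1-\bar M)\bar x+\hat h_1-\bar h\big),$$
Lemma 1 with $u=0$ now gives $\mathbb E\|\tilde x-\bar x\|^2=\tilde O(\mathcal E_n)$. By independence of the three sets, the last term of (8) has second moment $o(\mathcal E_n)$.

The vector $\xi$ is centered and independent of $\tilde M_2$. Without the last term of (8), the risk is therefore at most $a_k\mathcal A+\mathbb E\|\xi\|^2/(1-\gamma^k)^2$. We apply Lemma 1 together with
$$\sum_{\ell<k}(\gamma+\sqrt\tau)^\ell\le(1+\sqrt\tau/\gamma)^{k-1}\frac{1-\gamma^k}{1-\gamma}$$
and
$$\varsigma_{\bar v}^2\le(1+n^{-1/2})(\sigma_b^2+\sigma_L^2\|v^*\|^2)+(1+\sqrt n)\sigma_L^2a_k\mathcal A.$$
Minkowski's inequality then yields (7).

For the last claim, the choice $k=1$ gives the factor $\alpha(M,\gamma)$. The largest $k$ with $(1+\sqrt\tau/\gamma)^{2(k-1)}<K$ satisfies $\gamma^{2k}\le K^{-\beta}$, which gives the other factor. ∎

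#### 5.1.1 Proof of Lemma 1

The matrices $H_i=[(L_i-L)/\sigma_L,\ (b_i-b)/\sigma_b]$ are independent and centered, with covariance at most the identity. Expand $\langle\phi,T_{i_1}\circ\cdots\circ T_{i_k}(u)\rangle$ according to the set $P=\{\ell_1<\dots<\ell_j\}$ of positions at which noise is used. The empty set gives $\langle\phi,T^k(u)\rangle$. A nonempty set gives the multilinear form
$$Q(H^1,\dots,H^j)=f^\top H^1C_1H^2\cdots C_{j-1}H^jg,$$
where
$$f=(L^{\ell_1-1})^\top\phi,\qquad C_i=\begin{pmatrix}\sigma_LL^{\ell_{i+1}-\ell_i-1}\\0\end{pmatrix},\qquad g=\begin{pmatrix}\sigma_LT^{k-\ell_j}(u)\\\sigma_b\end{pmatrix}.$$
The product of the norms of these factors is at most $w_P:=\gamma^{\ell_j-j}\sigma_L^{j-1}\varsigma_u$.

Let $Q^\pi$ be $Q$ with its arguments permuted by $\pi$, and write $(N)_j=N(N-1)\cdots(N-j+1)$. After averaging over tuples, the set $P$ contributes
$$U_P=\frac1{(N)_j}\sum_{i_1<\dots<i_j}\sum_\pi Q^\pi(H_{i_1},\dots,H_{i_j}).$$
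Different index sets give uncorrelated terms, and $H_{i_1}\otimes\cdots\otimes H_{i_j}$ has covariance at most the identity. Using the Euclidean inner product of coefficient tensors, we obtain
$$\mathbb EU_P^2\le\frac1{(N)_j}\sum_\pi\langle Q,Q^\pi\rangle.$$

In $\langle Q,Q^\pi\rangle$, every summation index occurs in one factor of $Q$ and one factor of $Q^\pi$. The sum therefore splits into two paths, ending at the copies of $f$ and $g$, and some cycles of even length. Each cycle is a trace, bounded by $D$ times the product of its operator norms.

Let $r$ count the indices $i<j$ with $\pi(i+1)\ne\pi(i)+1$. There are $j-1-r$ cycles of length two. The other $2r$ matrix factors form at most $r/2$ cycles. Thus $|\langle Q,Q^\pi\rangle|\le w_P^2D^{j-1-r/2}$.

Such a permutation is obtained by cutting $1,\dots,j$ into $r+1$ intervals and ordering them. There are at most $\binom{j-1}r(r+1)!\le(2k)^r$ choices. Summing over $r$ gives
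$$\mathbb EU_P^2\le\frac{(1-k/N)^{-k}}{1-2k/\sqrt D}\cdot\frac{w_P^2D^{j-1}}{N^j}.$$
There are $\binom{\ell-1}{j-1}$ sets $P$ of size $j$ with $\ell_j=\ell$. Minkowski's inequality and the binomial theorem finish the proof. ∎

### 5.2 Proof of Theorem 2

Write $\alpha=\alpha(M,\gamma)$. We may assume $\alpha>1$. Our instances have a known block containing $M$, followed by a hidden chain. The first lemma supplies the known block.

**Lemma 2.** *There are $d_0\in\{d,d+1\}$, an integer $p\ge1$, a matrix $L_0\in\mathbb R^{d_0\times d_0}$ with upper-left block $M$, and matrices $B,\Psi\in\mathbb R^{d_0\times p}$ such that*
$$\|[L_0\ \ B]\|\le\gamma,\qquad (I-L_0)\Psi=\sqrt{1-\gamma^2}\,B,$$
$$B^\top B=w^2I_p,\qquad\Psi^\top\Psi=\gamma^2I_p,\qquad(\Phi\Psi)^\top\Phi\Psi=(1-1/\alpha)I_p$$
*for some $w\in(0,\gamma]$. If $M=\gamma^2I_d$, one can take $p=d$ and $w=\gamma\sqrt{1-\gamma^2}$.*

Choose a fixed link strength $s\in(0,\gamma]$, a length $k=O(\log n)$ and an amplitude $t>0$. Set
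$$m=D-d_0,\quad \delta_n=\frac{\log n}{\sqrt m},\quad s_n=\frac s{1+\delta_n},\quad\lambda=\frac s{1-\gamma+s},\quad\chi=\sqrt{s\gamma(1-\gamma^2)}.$$
Let $G_1,\dots,G_k\in\mathbb R^{m\times p}$ have independent $N(0,1/m)$ entries, and let $z$ be uniform on $\{\pm1\}^p$. Define
$$L=\begin{pmatrix}L_0&\sqrt{s_n/\gamma}\,BG_1^\top\\[2pt]0&(\gamma-s)I_m+s_n\sum_{j<k}G_jG_{j+1}^\top\end{pmatrix},\qquad b=\begin{pmatrix}0\\t\chi\lambda^{-k}G_kz\end{pmatrix}. \tag{9}$$
Put $G=[G_1\ \cdots\ G_k]$. Since $\|G^\top G-I\|=O_P(\sqrt{k/m})$, the event $\mathcal H=\{\|G^\top G-I\|\le\delta_n\}$ has probability tending to one.

**Lemma 3.** *On $\mathcal H$, we have $\|L\|\le\gamma$, $\|v^*\|=O(t\lambda^{-k})$ and*
$$\|\Phi v^*-t\Phi\Psi z\|=O(t\delta_n\lambda^{-k}).$$
*For fixed $k$, we also have $\mathcal A=pt^2(A_k+o(1))$, where*
$$A_k=\frac1\alpha-(1-\gamma^2)+\frac{\gamma(1-\gamma^2)}s\sum_{j=0}^{k-1}\lambda^{-2j}.$$

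Under white noise the sample means are sufficient. We subtract their known parts, discard the coordinates that contain only noise, and rescale. What remains is
$$Y_0=\rho_0G_1+Z_0,\qquad Y=\rho\sum_{j<k}G_jG_{j+1}^\top+Z,\qquad W=\mu G_kz+\zeta. \tag{10}$$
Here $Z_0,Z$ have independent $N(0,1/m)$ entries and $\zeta\sim N(0,I_m)$. With $\tau_n=\sigma_L^2m/n\to\tau$, the parameters are
$$\rho_0=w\sqrt{\frac{s_n}{\gamma\tau_n}},\qquad\rho=\frac{s_n}{\sqrt{\tau_n}},\qquad\mu=\frac{t\chi\lambda^{-k}\sqrt n}{\sigma_b}.$$
When $k=1$, the sum in (10) is empty and we set $\rho=0$, with $0^0=1$.

Let $\mathbb Q_z$ be the law of (10) after averaging over $G$. Let $\Delta_n$ be the largest value of $d_{\rm TV}(\mathbb Q_z,\mathbb Q_{z'})$ over pairs $z,z'$ differing in one coordinate.

**Lemma 4.** *(a) If $\rho\le1/15$, then*
$$\Delta_n\le\mu\Big\{2\min(1,\rho_0)(4\rho)^{k-1}+O(k^{3/2}/\sqrt m)\Big\}+o(1).$$
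*(b) For every $\eta>0$ there are $\rho_\eta,C_\eta>0$ such that, if $\rho\le\rho_\eta$, the first term in braces can be replaced by $C_\eta((1+\eta)\rho)^{k-1}$.*

We finish the proof assuming these lemmas.

**Reduction to testing.** Given any estimator, let $\hat z$ be the coordinatewise projection of $(\Phi\Psi)^\top\Phi\hat v_n/(t(1-1/\alpha))$ onto $[-1,1]^p$. Then
$$\|\Phi\hat v_n-t\Phi\Psi z\|^2\ge t^2(1-1/\alpha)\|\hat z-z\|^2.$$
Since $\frac12\{(x-1)^2+(x+1)^2\}\ge1$, Assouad's argument gives $\mathbb E\|\hat z-z\|^2\ge p(1-\Delta_n)$. This loss is bounded, so restricting to $\mathcal H$ costs $o(1)$. Whenever $\delta_n\lambda^{-k}\to0$, Lemma 3 yields
$$\mathbb E\big[\|\Phi\hat v_n-\Phi v^*\|^2\mathbf 1_{\mathcal H}\big]\ge pt^2(1-1/\alpha)(1-\Delta_n-o(1)). \tag{11}$$

Suppose now that (5) holds. Fix $k$ and $\omega\in(0,1)$, and assume that $k=1$ or $s\le\sqrt\tau/16$. Set
$$q=\frac{4s}{\sqrt\tau},\qquad\bar\rho=\min\Big\{1,w\sqrt{\frac s{\gamma\tau}}\Big\},\qquad t=\frac{\omega\sigma_b\lambda^k}{2\sqrt n\,\chi\bar\rho\,q^{k-1}}.$$
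Lemma 4(a) gives $\Delta_n\le\omega+o(1)$, and Lemma 3 gives $\|v^*\|\to0$. Combine (4), (5) and (11), divide by $pt^2$, and use $\chi^2\le2s\gamma(1-\gamma)$. In the limit,
$$\Big(1-\frac1\alpha\Big)(1-\omega)\le(a-1)A_k+\frac{8Kd\,s\gamma\bar\rho^2}{p\,\omega^2(1-\gamma)\lambda^2}\Big(\frac q\lambda\Big)^{2(k-1)}. \tag{12}$$
For improper estimators, the same inequality holds with $a$ in place of $a-1$.

**Proof of part (b).** Take $k=1$ and $s=\gamma$. Then $\lambda=\gamma$, $A_1=1/\alpha$ and $\bar\rho^2\le1/\tau$. Choose $\omega=2(Kd/((1-\gamma)\tau))^{1/3}$; there is nothing to prove if $\omega\ge1$. The last term of (12) is at most $\omega$, so $a\ge(1-2\omega)\alpha$.

**Proof of part (a).** Take $s=\min\{\gamma,\sqrt\tau/16\}$, so that $q\le1/4$. We claim that
$$\log\frac1\lambda\le12\beta\log\frac1q,\qquad\log\frac1\lambda\le\max\Big\{\log\frac1\gamma,16\beta\Big\}. \tag{13}$$
Put $x=\sqrt\tau/\gamma$. If $x\ge16$, then $\lambda=\gamma$ and $q=4/x$, and $\log(1/\lambda)=\beta\log(1+x)\le3\beta\log(x/4)$. If $x<16$, then $q=1/4$, and concavity gives
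$$\log\frac1\lambda=\log\Big(1+\frac{16}x\cdot\frac{1-\gamma}\gamma\Big)\le\frac{16}x\log\frac1\gamma\le16\beta\le12\beta\log4.$$
This proves (13).

We have $a\ge1$ and $(1-K^{-\beta})^{-1}\le1+1/(\beta\log K)$. We may therefore assume that $\alpha\ge2$ and $\beta\log K\le1/40$. Then $\beta\le1/24$, $\gamma^2\ge1/2$ and
$$\log(1/\gamma)\le1-\gamma^2\le1/\alpha.$$
By (13), $\lambda\ge1/2$ and $(q/\lambda)^2\le q$.

Take $\omega=1/2$. The left side of (12) is at least $1/4$, and its last term is at most
$$\frac{128Kd\,s\gamma\bar\rho^2}{p(1-\gamma)}\,q^{k-1}\le128K^2q^{k-1}.$$
This inequality is immediate if $K\ge d/(1-\gamma)$. If $M=\gamma^2I_d$, it follows from $p=d$, $\bar\rho^2\le2(1-\gamma)s/\tau$ and $s^2\le\tau/256$. Choosing
$$k=1+\Big\lceil\frac{\log(1024K^2)}{\log(1/q)}\Big\rceil,$$
we obtain $a-1\ge1/(8A_k)$.

It remains to bound $A_k$. By (13),
$$k\log(1/\lambda)\le2/\alpha+C\beta\log K,$$
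so $\lambda^{-2k}$ is bounded by a universal constant. Also $(1-\gamma)/s=1/\lambda-1\le2\log(1/\lambda)$. Therefore
$$A_k\le\frac1\alpha+4k\log(1/\lambda)\,\lambda^{-2k}\le C\Big(\frac1\alpha+\beta\log K\Big),$$
which proves part (a). ∎

#### 5.2.1 Proof of Lemma 2

For $M=\gamma^2I_d$, take $L_0=M$, $B=\gamma\sqrt{1-\gamma^2}\,I_d$ and $\Psi=\gamma I_d$.

In general, take $p=1$ and let $u$ be a top unit eigenvector of the positive semidefinite matrix in (2). As in [MPW], the matrix
$$F=[M\ \ \sqrt{\alpha-1}\,(I-M)u]$$
satisfies $FF^\top\preceq\gamma^2I$. It maps the unit vector $y=(\sqrt{1-1/\alpha}\,u,\ \alpha^{-1/2})$ to $\sqrt{1-1/\alpha}\,u$.

Let $S=\gamma^2I-F^\top F\succeq0$ and $r^2=y^\top Sy=\gamma^2-1+1/\alpha$. Append to $F$ the row $y^\top S/r$, or a zero row if $r=0$. By Cauchy–Schwarz, the resulting square matrix $\tilde F$ has norm at most $\gamma$. Set
$$\Psi=\tilde Fy=(\sqrt{1-1/\alpha}\,u,\ r),\qquad [L_0\ \ B]=\tilde F\begin{pmatrix}I_d&0&0\\0&\sqrt\alpha\,r&\sqrt{\alpha(1-\gamma^2)}\end{pmatrix}.$$
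The last matrix has orthonormal rows and maps $(\Psi,\sqrt{1-\gamma^2})$ to $y$. Hence $L_0\Psi+\sqrt{1-\gamma^2}B=\Psi$. Since $\Psi\ne0$, this also shows that $B\ne0$. The other properties follow directly. ∎

#### 5.2.2 Proof of Lemma 3

Apply $L$ to $(x,u)\in\mathbb R^{d_0}\times\mathbb R^m$. By Lemma 2, the first block has squared norm at most $\gamma^2\|x\|^2+\gamma s_n\|G_1^\top u\|^2$. By convexity and $\|G\|^2\le1+\delta_n$, the second has squared norm at most
$$\gamma(\gamma-s)\|u\|^2+\gamma s_n\sum_{j\ge2}\|G_j^\top u\|^2.$$
Adding these bounds and using $s_n\|G^\top u\|^2\le s\|u\|^2$ gives $\|L\|\le\gamma$.

Consider the vector
$$\tilde v=t\Big(\Psi z,\ \frac\chi s\sum_{j=1}^k\lambda^{-(j-1)}G_jz\Big),$$
whose norm is $O(t\lambda^{-k})$. If $G^\top G=I$ and $s_n=s$, then $(I-L)\tilde v=b$. The first block of this identity follows from Lemma 2, and the second telescopes because $1-\gamma+s=s/\lambda$.

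On $\mathcal H$, both substitutions have error $O(\delta_n)$, so the residual is $O(t\delta_n\lambda^{-k})$. Since $\|(I-L)^{-1}\|\le1/(1-\gamma)$, the same bound holds for $\|v^*-\tilde v\|$. All remaining claims can be read from $\tilde v$. ∎

#### 5.2.3 Proof of Lemma 4

The law of $(Y_0,Y)$ does not depend on $z$. We condition on this pair and show that the posterior $\pi$ of $G$ is close to a Gaussian whose mean decays along the chain.

**Step 1: the posterior score is nearly linear.** Set $G_0=G_{k+1}=0$. Regard $Z_0,Z$ as functions of $G$ through (10). Then
$$\frac1m\nabla_{G_j}\log\pi=-G_j+\mathbf 1_{j=1}\rho_0Z_0+\rho Z^\top G_{j-1}+\rho ZG_{j+1}.$$
Substitute for $Z_0,Z$, and replace each resulting Gram matrix $G_i^\top G_l$ by its prior mean. This gives
$$\frac1m\nabla_{G_j}\log\pi=h_j-(\mathcal KG)_j+R_j,$$
where $h=(\rho_0Y_0,0,\dots,0)$ and
$$(\mathcal KG)_j=\kappa_jG_j-\rho Y^\top G_{j-1}-\rho YG_{j+1},$$
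$$\kappa_j=1+\rho_0^2\mathbf 1_{j=1}+\rho^2(\mathbf 1_{j>1}+\mathbf 1_{j<k}).$$

The remainder $R_j$ is a sum of at most $2k$ terms of the form $-\rho^2G_r(G_i^\top G_l-\mathbf 1_{i=l}I_p)$. Under the prior, each has $L^2$ norm $O(m^{-1/2})$. By the tower property,
$$\mathbb E\,\mathbb E_\pi\|R\|_F^2=O(k^3/m). \tag{14}$$

**Step 2: Gaussian approximation.** The event
$$\mathcal G=\Big\{\|Y\|\le3,\ \ \|Y_0\|\le\tfrac32\sqrt{1+\rho_0^2}\Big\}$$
has probability tending to one. On it, the symmetric $km\times km$ matrix $\mathcal K$ satisfies $\mathcal K\succeq(1-6\rho)I\succeq I/2$.

Stack the blocks $G_j$ vertically. Let $\nu$ be the Gaussian law with mean $\bar G=\mathcal K^{-1}h$ whose $p$ columns are independent, each with covariance $(m\mathcal K)^{-1}$. Then $\nabla\log(d\pi/d\nu)=mR$.

For a Gaussian $\nu$ with precision at least $\theta I$, the transport inequality [T] and the log-Sobolev inequality [G] state that
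$$W_2^2(\pi,\nu)\le\frac2\theta\,{\rm KL}(\pi\|\nu)\le\frac1{\theta^2}\,\mathbb E_\pi\Big\|\nabla\log\frac{d\pi}{d\nu}\Big\|_F^2,$$
where $W_2$ is the quadratic Wasserstein distance. Taking $\theta=m/2$ and using (14),
$$\mathbb E[W_2(\pi,\nu)\mathbf 1_{\mathcal G}]=O(k^{3/2}/\sqrt m).$$

For any coupled vectors $U,U'$ independent of $\zeta$, the laws of $U+\zeta$ and $U'+\zeta$ are within $\frac12\mathbb E\|U-U'\|$ in total variation. We use this first to replace $\pi$ by $\nu$ in the conditional law of $W$. Under $\nu$, the vector $G_kz$ is Gaussian with mean $\bar G_kz$ and a covariance that does not depend on $z\in\{\pm1\}^p$. A second use of the same bound gives
$$\Delta_n\le\mu\,\mathbb E[\|\bar G_k\|\mathbf 1_{\mathcal G}]+O(\mu k^{3/2}/\sqrt m)+\mathbb P(\mathcal G^c). \tag{15}$$

**Step 3: decay along the chain.** Let $g_j=\|\bar G_j\|$, with $g_{k+1}=0$. For $j\ge2$, the equation $\mathcal K\bar G=h$ reads
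$$\kappa_j\bar G_j=\rho Y^\top\bar G_{j-1}+\rho Y\bar G_{j+1}. \tag{16}$$
Thus $g_j\le3\rho(g_{j-1}+g_{j+1})$. Since $3/(1-12\rho^2)\le4$, backward induction gives $g_j\le4\rho g_{j-1}$. The equation for $j=1$ now gives
$$(1+\rho_0^2)g_1\le\tfrac32\rho_0\sqrt{1+\rho_0^2}+12\rho^2g_1,$$
so $g_1\le2\min(1,\rho_0)$. Together with (15), this proves part (a).

For part (b) we use a theorem of Bai and Yin [BY]: for each fixed $\ell$, we have $\|Z^\ell\|\le\ell+1+o_P(1)$. Put $\vartheta=1+\eta/2$ and choose $\ell$ with $\ell+2\le\vartheta^\ell$. With probability tending to one, $\|Z\|\le3$ and $\|Y-Z\|\le2\rho$. For sufficiently small $\rho$, we may therefore add the condition $\|Y^\ell\|\le\vartheta^\ell$ to $\mathcal G$.

Define the norm
$$\|X\|_*=\sum_{i=0}^{\ell-1}\vartheta^{-i}\|(Y^\top)^iX\|.$$
It satisfies $\|X\|\le\|X\|_*\le3^\ell\|X\|$ and $\|Y^\top X\|_*\le\vartheta\|X\|_*$. Equation (16) implies
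$$\|\bar G_j\|_*\le\vartheta\rho\|\bar G_{j-1}\|_*+3^{\ell+1}\rho\|\bar G_{j+1}\|_*.$$
Take $\rho$ so small that $\vartheta\le(1+\eta)(1-3^{\ell+1}(1+\eta)\rho^2)$. Backward induction gives $\|\bar G_j\|_*\le(1+\eta)\rho\|\bar G_{j-1}\|_*$. Part (b) follows with $C_\eta=2\cdot3^\ell$. ∎

### 5.3 Proof of Theorem 3

**Upper bounds.** Use $\hat v_n=\Phi^\top\Phi\hat T_{\{1,\dots,n\}}^k(0)$ with $k=O(\log n)$. Since $T^k(0)=v^*-L^kv^*$, Lemma 1 gives
$$\mathfrak R_n\le\gamma^{2k}+(1+o(1))\frac{d(\sigma_b^2+4\sigma_L^2)}n\Big(\sum_{\ell<k}\big(\gamma+\sigma_L\sqrt{D/n}\big)^\ell\Big)^2.$$
For part (a), take $k=\lceil\log n/\log(1/\gamma)\rceil$. For part (b), take $k=\lceil\log n/(2\log(1+\sqrt\tau/\gamma))\rceil$, which makes both terms $n^{-\beta+o(1)}$.

**Lower bound.** Use (9) with $M=\gamma^2I_d$. Suppose that we can choose $s$ and $q<\lambda$ so that Lemma 4 gives
$$\Delta_n\le\mu\cdot O\big((q+o(1))^{k-1}+k^{3/2}/\sqrt m\big)+o(1).$$
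Let $\beta'=\log(1/\lambda)/\log(1/q)<1$. For any fixed $\epsilon>0$, take
$$k=\Big\lceil\frac{\log n}{2\log(1/q)}\Big\rceil,\qquad t=n^{-\epsilon}\lambda^k.$$
Then $\mu=O(n^{1/2-\epsilon})$, so $\Delta_n\to0$. Also $\lambda^k=n^{-\beta'/2+o(1)}$, so $\delta_n\lambda^{-k}\to0$. Lemma 3 gives $\|v^*\|\le1$ on $\mathcal H$ for large $n$. By (11), $\mathfrak R_n\ge n^{-\beta'-2\epsilon-o(1)}$. Since $\epsilon$ is arbitrary, $\mathfrak R_n\ge n^{-\beta'-o(1)}$.

We now make two choices of $(s,q)$.

First, because $\sqrt\tau>1-\gamma$, we can choose $\eta$ and then $s$ so small that $(1+\eta)(1-\gamma+s)<\sqrt\tau$ and $s/\sqrt\tau<\rho_\eta$. Lemma 4(b) applies with $q=(1+\eta)s/\sqrt\tau<\lambda$. This gives an exponent below one.

Second, take $s=\min\{\gamma,\sqrt\tau/16\}$ and $q=4s/\sqrt\tau$. By (13), the ratio $\log(1/\lambda)/\log(1/q)$ is at most $12\beta$. When $\sqrt\tau\ge16\gamma$, it equals $\log(1/\gamma)/\log(\sqrt\tau/(4\gamma))$. If this ratio is below one, Lemma 4(a) makes it a valid exponent. Otherwise the first exponent is already smaller. The minimum of the two has all the stated properties. ∎

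## 6 Discussion

The approximation factor of [MPW] remains exactly optimal whenever $D/n\to\infty$, provided the statistical error stays of order $1/n$. In the worst case, the factor falls to a constant only when the sample size reaches order $\sigma_L^2D/(1-\gamma)^2$. Several questions remain.

- Theorem 2(a) and Theorem 3(b) leave constant-factor gaps. We do not know the exact factor or exponent at a fixed $\tau>(1-\gamma)^2$.
- Our hard instances are general contractions observed in white noise. Markov or self-adjoint structure may permit a better trade-off.
- Evaluated directly, our estimators take $n^{O(k)}$ operations. We do not know whether a stochastic approximation scheme attains the same guarantees under Assumption 1.
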